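# Communication Lower Bounds for Distributed Kalman-like Observers with Applications to ADMM-Based Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many communication rounds per sample are needed by a Kalman-like observer whose correction is computed by an iterative solver that is not given the current dynamics matrix. Let $\gamma$ be the forgetting factor, let the spectra of the information matrices lie in a known interval with endpoint ratio $\kappa$, and let $\nu$ bound the ratio of new to prior information. We show that $H$ Chebyshev rounds multiply the standard Lyapunov function by at most $\gamma\big(1+\nu/T_{H+1}^2(\frac{\kappa+1}{\kappa-1})\big)$. Over time-varying systems, no Krylov solver with finitely many warm-start vectors guarantees a smaller factor. We then consider all local solvers that act on the current data through a fixed linear map, with arbitrary memory. For integrator chains in time-varying frames, order $\sqrt\kappa$ rounds are necessary to avoid an overshoot exponential in the network size. This bound matches the sufficient one in the limit of long chains and slow forgetting. Finally, on an anchored ring of $N$ time-invariant fourth-order integrators in normalized coordinates, the ADMM-based observer of De Carli, Bastianello and Dimarogonas diverges whenever $H\le(1-\gamma)N/140$, for every penalty, relaxation factor and correction gain.

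**Index Terms.** Multi-agent systems, observer design, distributed optimization, fundamental limitations.

## I. Introduction

In cooperative localization, each agent estimates its own state from local and relative measurements. Replacing the Riccati prediction by exponential forgetting [3] keeps the information matrix as sparse as the sensing graph, so the correction can be delegated to a distributed linear solver. This architecture was introduced with a Richardson solver in [2]. It was developed in [1] with the partition-based ADMM of [4], run for $H$ warm-started iterations per sample.

The main theorem of [1] gives uniform global exponential stability (UGES) under a small-gain condition. In the first version of that paper, the condition is an upper bound on a correction gain $\varepsilon$, which suggests that any $H\ge1$ can be accommodated by tuning. We ask how small $H$ can really be.

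Related work falls into three groups: (i) observers with inner consensus loops, (ii) inexact solvers and their complexity, and (iii) scalability of high-order consensus.

The first group provides numbers of inner iterations that suffice for stability [5]; see [6] for a recent comparison of designs. For the related consensus problem, necessary conditions are known in terms of the unstable eigenvalues of the agents [7]. These conditions impose no restriction on integrators.

In the second group, Krylov methods and other inexact solvers have been embedded in Kalman filters [8], [9]. It is classical that one linear system requires order $\sqrt\kappa$ Krylov steps [10], and analogous bounds hold in distributed optimization [11]. Such bounds do not settle our question, because an observer might remain stable without solving any single problem accurately.

The third group is the closest. Relative feedback with fixed gains destabilizes large networks of integrators of order three or more [12], [13]. We use the same low-gain mechanism, and a Routh–Hurwitz argument in the spirit of [13]. Those results concern static feedback that is not retuned as the network grows. Here the solver has an internal state and may be redesigned for each network.

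The contributions are the following.

1. An explicit convergence factor for the observer with a Chebyshev correction, and a proof that it is the exact worst-case optimum among Krylov solvers with finitely many warm-start vectors (Theorem 1).
2. A lower bound for networks of integrator chains in time-varying frames. It covers every local solver with a fixed linear action on the current data, even with nonlinear, unlimited memory (Theorem 2).
3. A time-invariant example on which the observer of [1] needs a number of ADMM iterations linear in the network size, for every ADMM tuning and correction gain (Theorem 3).

*Notation.* We write $\|x\|_S^2=x^\top Sx$, and $\otimes$ for the Kronecker product. $T_n$ is the Chebyshev polynomial of the first kind, and $\operatorname{spr}$ is the spectral radius. For a polynomial $p$, $\|p\|_1$ is the sum of the moduli of its coefficients.

## II. System Model

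Consider $N$ agents with states in $\mathbb R^d$ and the stacked model
$$x_{k+1}=A_kx_k+B_ku_k,\qquad y_k=C_kx_k .$$
The matrix $A_k$ is block diagonal and invertible, and the input is known. Each measurement involves one agent or two neighbors. Measurement weights are absorbed in $C_k$.

Let $S_k^-$ and $S_k$ be the prior and posterior information matrices, and let $e_k=x_k-\hat x_{k|k-1}$. For $\gamma\in(0,1)$, the observer of [1] is defined by
$$S_k=S_k^-+C_k^\top C_k,\qquad S_{k+1}^-=\gamma A_k^{-\top}S_kA_k^{-1},\qquad S_k\xi_k=b_k:=C_k^\top C_ke_k. \tag{1}$$
The vector $b_k$ is available from the innovations. The matrix $S_0$ has the sparsity of the graph, and hence so does every $S_k$.

A solver uses $H$ rounds of neighbor communication to approximate $\xi_k$ by $\hat\xi_k$. The exchange needed to form the innovations is not counted. The estimate is corrected by $\hat\xi_k$ and then propagated, so that
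$$e_{k+1}=A_k(e_k-\hat\xi_k),\qquad V_k:=\|e_k\|_{S_k^-}^2,\qquad V_{k+1}=\gamma\|e_k-\hat\xi_k\|_{S_k}^2. \tag{2}$$

**Assumption 1** (Conditioning and information ratio). There are $s>0$, $\kappa>1$ and $\nu>0$ such that, for all $k$,
$$sI\preceq S_k\preceq\kappa sI,\qquad C_k^\top C_k\preceq\nu S_k^- .$$

Such constants exist whenever the prior and posterior information matrices are uniformly bounded above and below, as they are in [1]. We set
$$\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \ell=\frac1{\ln(1/\beta)},\qquad \delta_H=\frac1{T_{H+1}\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac1{\cosh\frac{H+1}{\ell}} .$$
Note that $(\sqrt\kappa-1)/2\le\ell\le\sqrt\kappa/2$.

## III. Inexact Correction and Its Worst-Case Rate

This section determines the accuracy that the observer requires of its solver, and then converts that accuracy into rounds.

### A. Required accuracy

**Lemma 1** (Effect of an inexact correction). *Under Assumption 1, if $\|\hat\xi_k-\xi_k\|_{S_k}\le\delta\|\xi_k\|_{S_k}$, then $V_{k+1}\le\gamma(1+\nu\delta^2)V_k$.*

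*Proof.* Drop the index $k$, and let $\bar\nu=\nu/(1+\nu)$. Since $C^\top C\preceq\bar\nu S$, we have $CS^{-1}C^\top\preceq\bar\nu I$, and hence $\|\xi\|_S^2\le\bar\nu\|Ce\|^2$. Therefore
$$\|e-\xi\|_S^2+\tfrac1\nu\|\xi\|_S^2=\|e\|_S^2-2\|Ce\|^2+\tfrac1{\bar\nu}\|\xi\|_S^2\le\|e\|_S^2-\|Ce\|^2=V .$$
By the Cauchy–Schwarz inequality,
$$\|e-\hat\xi\|_S\le\|e-\xi\|_S+\delta\|\xi\|_S\le\sqrt{(1+\nu\delta^2)V}.$$
The claim follows from (2). ∎

### B. Chebyshev correction and its optimality

The *Chebyshev correction* is $\hat\xi_k=p(S_k)b_k$, where
$$1-tp(t)=\delta_H\,T_{H+1}\Big(\frac{\kappa+1-2t/s}{\kappa-1}\Big).$$
The polynomial $p$ has degree $H$. Its evaluation takes $H$ rounds, in each of which an agent sends one vector in $\mathbb R^d$ to its neighbors.

**Definition 1.** A *Krylov solver with $n_0\ge1$ stored vectors* is a deterministic rule of the following form. From the data $(S_l,b_l)_{l<k}$ it selects $n_0$ vectors. It then returns a point of
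$$\operatorname{span}\{b_k,S_kb_k,\dots,S_k^Hb_k\}+\mathcal W_k,$$
where $\mathcal W_k$ is the smallest $S_k$-invariant subspace containing the selected vectors.

Both choices may be nonlinear. Warm-started Richardson, heavy-ball and conjugate gradient iterations are included.

**Theorem 1** (Exact worst-case factor). *Let $\lambda_H=\gamma(1+\nu\delta_H^2)$.*

*(i) Under Assumption 1, the Chebyshev correction gives*
$$V_{k+1}\le\lambda_HV_k,\qquad \|e_k\|^2\le\kappa(1+\nu)\lambda_H^k\|e_0\|^2 .$$
*In particular, the observer is UGES if*
$$H+1>H^\star:=\ell\,\operatorname{arcosh}\sqrt{\max\Big\{1,\frac{\gamma\nu}{1-\gamma}\Big\}} . \tag{3}$$

*(ii) For every Krylov solver with $n_0$ stored vectors, there are a time-varying system and an initial error $e_0\ne0$ such that $V_{k+1}\ge\lambda_HV_k$ for all $k$. The system consists of one agent of dimension $(H+2)(n_0+1)$. It satisfies Assumption 1 with constant $S_k$, is uniformly observable, and has bounded $A_k$, $A_k^{-1}$ and $C_k$.*

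*Proof.* Since $|1-tp(t)|\le\delta_H$ on $[s,\kappa s]$, part (i) follows from Lemma 1 and $S_k/(1+\nu)\preceq S_k^-\preceq S_k$. For part (ii), write $\delta=\delta_H$. The proof has four steps.

*Step 1: a hard right-hand side.* This step is the classical worst case for conjugate gradients [10]. Let $t_0<\dots<t_{H+1}$ be the points of $[s,\kappa s]$ at which $1-t_ip(t_i)=(-1)^i\delta$. Let $l_i$ be the Lagrange weights for which $q(0)=\sum_il_iq(t_i)$ whenever $\deg q\le H+1$.

The sign of $l_i$ is $(-1)^i$, so the choice $q=1-tp$ gives $\delta\sum_i|l_i|=1$. Hence the vectors with entries $a_i=\sqrt{\delta|l_i|}$ and $n_i=(-1)^ia_i$ have unit norm. With $\Lambda=\operatorname{diag}(t_i)$, they satisfy
$$n^\top a=\delta,\qquad n^\top\Lambda^ja=0\quad(1\le j\le H+1). \tag{4}$$

*Step 2: the system.* Let $S=\Lambda\otimes I_{n_0+1}$. Once the solver has selected its vectors for sample $k$, choose in each eigenspace of $S$ a unit vector orthogonal to all of them. Let $a_k$ and $n_k$ have coordinates $a$ and $n$ in this orthonormal family. Define
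$$w_k=\frac{n_k-\delta a_k}{\sqrt{1-\delta^2}},\qquad G_k=\bar\nu(I-w_kw_k^\top),\qquad v_k=(I-G_k)^{-1/2}n_k .$$
Then $w_k$ is a unit vector orthogonal to $a_k$, and $\|v_k\|^2=1+\nu\delta^2$. Set
$$C_k=G_k^{1/2}S^{1/2},\qquad A_{k-1}=\sqrt\gamma\,S^{-1/2}(I-G_k)^{-1/2}U_kS^{1/2},$$
where $U_k$ is orthogonal and maps $S^{1/2}(e_{k-1}-\hat\xi_{k-1})$ to a multiple of $v_k$.

Starting from $S_0=S$, recursion (1) gives $S_k^-=S^{1/2}(I-G_k)S^{1/2}$ and $S_k=S$. Thus Assumption 1 and the boundedness claims hold. Moreover, for some scalar $\vartheta_k$,
$$S^{1/2}e_k=\vartheta_k(I-G_k)^{-1}n_k,\qquad V_k=\vartheta_k^2\|v_k\|^2 .$$
We choose $e_0$ of this form, with $\vartheta_0=1$.

*Step 3: growth.* The vector $b_k$ is a multiple of $S^{1/2}a_k$. By (4) and the choice of eigenvectors, $n_k^\top S^{1/2}\hat\xi_k=0$. Therefore
$$V_{k+1}\ge\gamma(n_k^\top S^{1/2}e_k)^2=\gamma\vartheta_k^2\|v_k\|^4=\lambda_HV_k .$$

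*Step 4: observability.* The dimension is at least four. We may therefore also require $U_k$ to send the component of $w_{k-1}$ orthogonal to $S^{1/2}(e_{k-1}-\hat\xi_{k-1})$ into $\{v_k,w_k\}^\perp$. Then
$$|w_k^\top U_kw_{k-1}|\le|w_k^\top v_k|/\|v_k\|\le\sqrt{1-\delta^2}.$$
The matrices $C_{k-1}$ and $C_kA_{k-1}$ have a common null vector only if $U_kw_{k-1}=\pm w_k$. By compactness, the two-sample observability Gramians are uniformly positive definite. ∎

The ill-conditioning in part (ii) lies inside one agent. A solver that inverts local blocks, as ADMM does, is not covered by it. The next section treats such solvers.

## IV. Lower Bound for Local Solvers

We first construct networks whose information matrix does not depend on the coordinate frames of the agents. We then show that a solver on these networks cannot compensate for missing rounds by using memory.

### A. Networks of integrator chains

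Let $d\ge3$. Let $J$ be the $d\times d$ upper Jordan block with eigenvalue one, and let $c_0$ be the first unit vector. The pair $(J,c_0^\top)$ is a chain of $d$ discrete integrators with position output. By observability,
$$W=\sum_{l\ge0}\gamma^l(J^{-l})^\top c_0c_0^\top J^{-l}\succ0 .$$
The *normalized chain* is $A=W^{1/2}JW^{-1/2}$, $c=W^{-1/2}c_0$. It satisfies
$$\gamma A^{-\top}A^{-1}+cc^\top=I,\qquad \|c\|^2=1-\gamma^d, \tag{5}$$
where the second identity follows from the first by taking determinants.

**Lemma 2** (Gain margin). *Let $r_d=\big(\frac{1+\gamma}{2\cos(\pi/d)}\big)^d$. For $m\in\mathbb C$,*
$$\det(zI-A+mAcc^\top)=(1-m)(z-1)^d+m(z-\gamma)^d. \tag{6}$$
*If $m\ne0$ and $|m-1|>r_d|m|$, then $\operatorname{spr}(A-mAcc^\top)>1$.*

*Proof.* The determinant is affine in $m$, and (6) holds at $m=0$. It holds at $m=1$ because $A(I-cc^\top)=\gamma AA^{-\top}A^{-1}$ is similar to $\gamma A^{-\top}$.

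Let $\phi$ be a $d$-th root of $(m-1)/m$ with $|\arg\phi|\le\pi/d$. Then $\phi\ne1$ and $\operatorname{Re}\phi>(1+\gamma)/2$. The solution $z$ of $(z-\gamma)/(z-1)=\phi$ is a root of (6). It satisfies $\operatorname{Re}\frac1{z-1}>-\frac12$, that is, $|z|>1$. ∎

Let $D$ have $N$ columns, full column rank, and one or two nonzero entries per row. Put $L=D^\top D$. Given signed permutation matrices $O_k$, called *frames*, consider
$$A_k=I_N\otimes O_{k+1}AO_k^\top,\qquad C_k=D\otimes(O_kc)^\top,\qquad S_0=L\otimes I_d. \tag{7}$$
By (5), for every frame sequence,
$$S_k=L\otimes I_d,\qquad \xi_k=(I_N\otimes O_kcc^\top O_k^\top)e_k .$$
Assumption 1 holds with $\nu=\gamma^{-d}-1$ and with any $\kappa>1$ that bounds the condition number of $L$. Thus (3) becomes
$$H^\star=\ell\,\operatorname{arcosh}\sqrt{1+\gamma^{-1}+\dots+\gamma^{-(d-1)}} . \tag{8}$$

The solver receives $\zeta_k=(D\otimes I_d)\xi_k$, which has one block per measurement. This vector determines $b_k$ and its splitting into the local and edge terms used in [1].

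### B. Local solvers

**Definition 2.** A *local solver with $H$ rounds* for (7) is a rule
$$\hat\xi_k=K\zeta_k+\varphi_k(\zeta_0,\dots,\zeta_{k-1}),\qquad\varphi_0=0 .$$
The block $K_{il}$ vanishes unless measurement $l$ involves an agent within $H$ hops of agent $i$. The functions $\varphi_k$ are arbitrary. The solver is a *descent solver* if $\|K(D\otimes I_d)\xi-\xi\|_{S_0}\le\|\xi\|_{S_0}$ for all $\xi$.

The design may depend on $D$, $A$, $c$ and $\gamma$, and may differ between agents, but it may not depend on the frames. The memory term need not be local. For instance, it may use the exact solutions of all earlier problems. ADMM with fixed parameters and any warm start computed from past data is a local solver. The descent property says that a cold start does not increase the quadratic cost being minimized.

The *overshoot* $\Omega\in[1,\infty]$ is the supremum of $\|e_k\|/\|e_0\|$ over all $k$, all $e_0\ne0$ and all frame sequences.

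**Theorem 2** (Necessary number of rounds). *Consider (7) on the ring $(Dx)_i=x_i-\beta x_{i+1}$, with indices modulo $N\ge3$, for which $L$ has condition number at most $\kappa$. Suppose that a local solver with $H$ rounds satisfies one of the following conditions:*

*(a) $H+1<\ell\ln(1/r_d)$;*

*(b) $d=4$, the solver is a descent solver, and $H+1\le\ell/128$.*

*Then $\Omega\ge c_1e^{c_2N}$, where $c_1,c_2>0$ depend only on $\gamma,\kappa,d,H$.*

The bound on the condition number holds because the singular values of $D$ lie in $[1-\beta,1+\beta]$. Two lemmas prepare the proof. Let $\bar K_{il}=\frac1d\operatorname{tr}K_{il}$, and define
$$M=\bar KD,\qquad F=I_N\otimes A-M\otimes Acc^\top .$$

**Lemma 3** (Elimination of the memory). *$\|F^k\|\le\Omega$ for all $k$.*

*Proof.* Let $\bar e_k=(I\otimes O_k^\top)e_k$. From (2) and (7),
$$\bar e_{k+1}=(I\otimes A)\Big[\bar e_k-(I\otimes O_k^\top)K(D\otimes O_kcc^\top)\bar e_k-(I\otimes O_k^\top)\varphi_k\Big]. \tag{9}$$
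Fix $\bar e_0$, and draw the frames independently and uniformly. Both $\bar e_k$ and $\varphi_k$ depend only on $O_0,\dots,O_{k-1}$. Also, $\mathbb EO_k=0$ and $\mathbb E[O_k^\top XO_k]=\frac{\operatorname{tr}X}dI$. Hence $\mathbb E\bar e_k=F^k\bar e_0$, while every realization satisfies $\|\bar e_k\|\le\Omega\|\bar e_0\|$. ∎

The next lemma uses the link between polynomial degree and spatial range familiar from [14].

**Lemma 4** (Finite propagation). *If $\mu\in\mathbb R$ and $2n(H+1)<N$, then*
$$\|(I-\mu M)^n\|\ge\sqrt{1-\beta^2}\,\beta^{n(H+1)} .$$

*Proof.* Let $f_i=\beta^{N-i}$ for $i=1,\dots,N$, so that $\|f\|\le(1-\beta^2)^{-1/2}$. The vector $Df$ is supported on the edge $\{N,1\}$. Thus $Mf$ is supported within $H$ hops of that edge.

Each further multiplication by $M$ extends a support by at most $H+1$ hops. So $(I-\mu M)^nf-f$ vanishes at distance $n(H+1)$ or more from the edge. In particular, the entry of $(I-\mu M)^nf$ at $i=N-n(H+1)$ equals $\beta^{n(H+1)}$. ∎

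*Proof of Theorem 2.* Assume $\Omega<\infty$. The proof has three steps.

*Step 1: a disc containing the admissible gains.* In case (a), we have $r_d<\beta^{H+1}<1$. Set
$$\mu=1-r_d^2,\qquad r=r_d,\qquad h(m)=\operatorname{spr}(A-mAcc^\top).$$
Expanding the squares shows that $|m-1|\le r_d|m|$ is equivalent to $|1-\mu m|\le r$.

In case (b), set
$$\mu=\tfrac12,\qquad r=\sqrt{63/64},\qquad h(m)=\max\{\operatorname{spr}(A-mAcc^\top),\,|1-m|\}.$$
Here $r<e^{-1/128}\le\beta^{H+1}$ and $r_4<4$. The inequalities $|m-1|\le4|m|$ and $|m-1|\le1$ read
$$2\operatorname{Re}m\ge1-15|m|^2,\qquad 2\operatorname{Re}m\ge|m|^2 .$$
Combining them with weights $1/32$ and $31/32$ gives $|1-m/2|^2\le63/64$.

In both cases, Lemma 2 shows that $h(m)>1$ for every $m\ne0$ outside the disc $|1-\mu m|\le r$.

Now let $m$ be an eigenvalue of $M$. By Lemma 3, the powers of $A-mAcc^\top$ are bounded. This excludes $m=0$, since $A$ is similar to $J$. In case (b), averaging the descent inequality over the frames shows that $I-M$ is nonexpansive in $\|\cdot\|_L$. Therefore $h(m)\le1$ in both cases, and the spectrum of $M$ lies in the disc.

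*Step 2: a resolvent bound.* Let $r'=(r+\beta^{H+1})/2$, and let $\mathcal C$ be the circle $|1-\mu m|=r'$. This circle avoids zero. By compactness, $h\ge1+\eta$ on $\mathcal C$, with $\eta>0$ independent of $N$ and of the solver.

Let $m\in\mathcal C$. Suppose first that $A-mAcc^\top$ has an eigenvalue $z$ with $|z|\ge1+\eta$. The vector $v=(zI-A)^{-1}Ac$ then satisfies $c^\top v=-1/m$, and
$$(zI-F)(I\otimes v)=(I\otimes Ac)(I-M/m).$$
Multiplying on the left by $(I\otimes c^\top)(zI-F)^{-1}$ gives
$$(M-mI)^{-1}=(I\otimes c^\top)(zI-F)^{-1}(I\otimes Ac).$$
By Lemma 3 and the Neumann series, $\|(zI-F)^{-1}\|\le\Omega/\eta$.

Otherwise, we are in case (b) with $|1-m|\ge1+\eta$. Nonexpansiveness of $I-M$ then gives $\|(M-mI)^{-1}\|\le\sqrt\kappa/\eta$.

Thus $\|(M-mI)^{-1}\|\le c_3\Omega$ on $\mathcal C$, where $c_3=\max\{\|Ac\|,\sqrt\kappa\}/\eta$.

*Step 3: comparison.* Cauchy's formula on $\mathcal C$ yields
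$$\|(I-\mu M)^n\|\le c_3\mu^{-1}\Omega\,(r')^{n+1}.$$
Take $n=\lfloor(N-1)/(2H+2)\rfloor$ and apply Lemma 4:
$$\Omega\ge\frac{\mu\sqrt{1-\beta^2}}{c_3}\Big(\frac{\beta^{H+1}}{r'}\Big)^n .$$
Since $r'<\beta^{H+1}$, the claim follows. ∎

**Remark 1** (Tightness). The Chebyshev correction is a local descent solver. When $H+1>H^\star$, its overshoot is at most $\sqrt{\kappa\gamma^{-d}}$ for every $N$. As $d\to\infty$, the ratio of the threshold in (a) to (8) tends to
$$\frac{2\ln\frac2{1+\gamma}}{\ln\frac1\gamma}.$$
This exceeds $0.97$ at $\gamma=0.9$ and tends to one as $\gamma\to1$. So, for local solvers with size-independent overshoot, $H^\star$ cannot be replaced by any smaller constant multiple of itself.

For $d=4$ and $\gamma\ge\frac12$, (8) gives $H^\star<2.04\,\ell$. Together with (b), this shows that descent solvers need $\Theta(\sqrt\kappa)$ rounds, however slowly the observer forgets.

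**Remark 2** (Time-invariant agents). Frames can be avoided if the solver is linear and treats all coordinates alike, that is, $\hat\xi_k=\sum_{l\le k}(\bar K_{k,l}\otimes I)\zeta_l$ with $\bar K_{k,k}=\bar K$. Take agents $A\otimes R_\vartheta$ with output $c^\top\otimes I_2$, where $R_\vartheta$ is a planar rotation. The information matrix does not depend on $\vartheta$.

Identify $\mathbb R^2$ with $\mathbb C$. Then $e_k$ is a polynomial of degree at most $k$ in $e^{\mathrm i\vartheta}$, whose $k$-th coefficient is $F^ke_0$. Hence $\max_\vartheta\|e_k\|\ge\|F^ke_0\|$, which replaces Lemma 3. Theorem 2 therefore holds with the supremum taken over these time-invariant agents, whose eigenvalues all lie on the unit circle.

## V. Instability of the ADMM-Based Observer

For the observer of [1], one fixed time-invariant network with ordinary relative measurements defeats every tuning. After stating the result, we analyze the ADMM subsystem and then its interconnection with the observer.

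### A. Setting and result

Consider (7) with $d=4$ on the ring $\mathbb Z_N$. The rows of $D$ are the differences $x_i-x_{i+1}$ and one absolute measurement $x_0$ at the anchor. The local and edge information matrices start at their steady-state values. This network is bounded, uniformly observable and uniformly invertible. By (5), it also meets the requirement $\gamma\|A_k^{-1}\|^2\le1$ of [1].

In the ADMM of [1], agent $i$ keeps copies $\xi_l^{(i)}$ of its own correction and those of its neighbors $\mathcal N_i$. It also keeps dual variables $q_{ij,i}$ and $q_{ij,j}$ for $j\in\mathcal N_i$. With $\xi$ the exact correction, define
$$\theta_i=\xi_i-\xi_i^{(i)},\quad\theta_{ij}=\xi_j-\xi_j^{(i)},\quad u_{ij}=\xi_i-\frac{q_{ij,i}}\rho,\quad v_{ij}=\xi_j-\frac{q_{ij,j}}\rho .$$
In these variables, the primal step of agent $i$ minimizes
$$\tfrac12\mathbf 1_{i=0}\|\theta_i\|^2+\sum_{j\in\mathcal N_i}\Big[\tfrac14\|\theta_i-\theta_{ij}\|^2+\tfrac\rho2\|\theta_i-u_{ij}\|^2+\tfrac\rho2\|\theta_{ij}-v_{ij}\|^2\Big], \tag{10}$$
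and the dual step is
$$u_{ij}^+=(1-\alpha)u_{ij}+\alpha(2\theta_{ji}-v_{ji}),\qquad v_{ij}^+=(1-\alpha)v_{ij}+\alpha(2\theta_j-u_{ji}). \tag{11}$$
After $H$ dual steps, a final primal step gives $\hat\xi_i=\xi_i-\theta_i$. The duals start at zero and are carried from each sample to the next.

The first version of [1] also multiplies the information matrices and the applied correction by a gain $\varepsilon$. Multiply each primal objective by $\varepsilon$, and use $\varepsilon\xi_l^{(i)}$ as variables. This shows that the parameters $(\varepsilon,\rho)$ and $(1,\rho/\varepsilon)$ produce the same duals and the same estimates. It therefore suffices to treat $\varepsilon=1$.

**Theorem 3** (Linear lower bound for ADMM). *On the anchored ring of normalized fourth-order chains, let $\gamma\in(0,1)$, $\rho>0$, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $H\ge1$ be arbitrary.*

*(i) Let $O_k=I$ for all $k$. If $H\le(1-\gamma)N/140$, then some initial error gives $\limsup_k\|e_k\|^{1/k}>1$.*

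*(ii) If $H\le N/16$, then for every rule that initializes the duals from earlier data, there are frames $O_k=\pm I$ and an initial error such that $e_k\not\to0$.*

### B. ADMM subsystem

The iteration (10)–(11) acts on each of the four coordinates in the same way, so we first consider scalar data. Let $f_i=\sin(2\pi i/N)$ and $\omega=1-\cos(2\pi/N)\le2\pi^2/N^2$.

**Lemma 5** (Response of a slow mode). *Let $1\le H\le N/16$. Starting from $u_{ij}=f_i$ and $v_{ij}=f_j$, the primal error after $h$ dual steps is $(\theta_i)_i=g_hf$, where*
$$|1-g_h|\le(2h^2+\tfrac12)\omega\qquad(0\le h\le2H). \tag{12}$$
*Moreover, there is a real polynomial $\Delta(z)=z^2+d_1z+d_0$, with roots in the open unit disc, such that*
$$g_{(j+2)H}+d_1g_{(j+1)H}+d_0g_{jH}=0\qquad(j\ge0).$$

*Proof.* The data are odd under $i\mapsto-i$, and the iteration preserves this property. Thus $\theta_0=0$ with or without the anchor term, which can be dropped. With $t=1/(1+2\rho)\in(0,1)$, minimizing (10) gives
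$$\theta_{ij}=t\theta_i+(1-t)v_{ij},\qquad(1+t)\theta_i=\tfrac12\sum_{j\in\mathcal N_i}(u_{ij}+tv_{ij}).$$

First take $\alpha=1$. Then $u_{ij}^+=(1-2t)v_{ji}+2t\theta_j$ and $v_{ij}^+=2\theta_j-u_{ji}$. Two steps give
$$u_{ij}^{++}+tv_{ij}^{++}=4t\theta_j^++(2-4t-2t^2)\theta_i-(1-2t)(u_{ij}+tv_{ij}).$$
Averaging over $j\in\mathcal N_i$ multiplies $f$ by $1-\omega$. Hence the primal error after $n$ steps is $\psi_nf$, where
$$\psi_{n+2}=(1+\sigma)(1-\omega)\psi_{n+1}-\sigma\psi_n,\qquad\sigma=\frac{3t-1}{1+t}\in(-1,1). \tag{13}$$
The first two values satisfy
$$1-\psi_0=\frac{t\omega}{1+t},\qquad\psi_0-\psi_1=\frac{2t}{1+t}\big[\omega+2(1-\omega)(1-\psi_0)\big].$$
So $|1-\psi_0|\le\omega/2$ and $|\psi_1-\psi_0|\le2\omega$. By (13),
$$|\psi_{n+2}-\psi_{n+1}|\le|\psi_{n+1}-\psi_n|+2\omega|\psi_{n+1}| .$$
As long as the earlier terms have modulus at most two, induction gives
$$|\psi_n-\psi_{n-1}|\le(4n-2)\omega,\qquad|1-\psi_n|\le(2n^2+\tfrac12)\omega .$$
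For $n\le2H$, the last bound is at most $17\pi^2/256<1$. The induction therefore continues up to $n=2H$.

For general $\alpha$, the dual step is a convex combination of the identity and the step for $\alpha=1$. Hence
$$g_h=\sum_{n=0}^h\binom hn\alpha^n(1-\alpha)^{h-n}\psi_n,$$
which proves (12).

Finally, let $Y$ be the companion matrix of (13). Its eigenvalues lie in the open unit disc, since $|\sigma|<1$ and $|1-\omega|<1$. The same holds for $Y_\alpha=(1-\alpha)I+\alpha Y$. The number $g_h$ is a fixed linear function of $Y_\alpha^h$. By the Cayley–Hamilton theorem, we may take $\Delta$ to be the characteristic polynomial of $Y_\alpha^H$. ∎

### C. Feedback interconnection

The following lemma, proved in the Appendix, bounds from below the coefficients of any stabilizing second-order solver.

**Lemma 6** (Minimum stabilizing gain). *Let $\chi$ be a real monic polynomial of degree six, with $\chi(1)\ne0$ and all roots in the closed unit disc. Suppose that $(z-1)^5$ divides $\chi(z)-P(z)(z-\gamma)^4$, where $P$ is real and $\deg P\le2$. Then*
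$$\|P\|_1\ge\frac{\tau^2}{12},\qquad\tau=\frac{1-\gamma}{1+\gamma}.$$

*Proof of Theorem 3.* Write $\eta_j=1-g_{jH}$.

*Part (i).* Take $e_0=f\otimes a_0$ with $a_0\in\mathbb R^4$. By Lemma 5 and linearity, the trajectory has the form
$$e_k=f\otimes a_k,\qquad\xi_k=f\otimes w_k,\qquad\hat\xi_k=f\otimes\hat w_k,\qquad w_k=cc^\top a_k .$$
At the start of sample $k$ the duals are unchanged. The pair $(u_{ij},v_{ij})$ therefore increases by $(f_i,f_j)\otimes(w_k-w_{k-1})$, where $w_{-1}=0$. Superposition gives
$$w_k-\hat w_k=\sum_{j=0}^kg_{(j+1)H}(w_{k-j}-w_{k-j-1}).$$
By the recurrence in Lemma 5,
$$\sum_{j\ge0}g_{(j+1)H}z^{-j}=\frac{z(g_Hz-d_0g_0)}{\Delta(z)} .$$
The transfer function from $w$ to $\hat w$ is thus $P/\Delta$, where
$$P(z)=\Delta(z)-(z-1)(g_Hz-d_0g_0)=\eta_1z^2+\big(\eta_2+(d_1-1)\eta_1\big)z+d_0\eta_0 .$$
We have $|d_0|\le1$, $|d_1|\le2$ and $H\le\tau N/70$. Hence (12) yields
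$$\|P\|_1\le|\eta_0|+4|\eta_1|+|\eta_2|\le19H^2\omega\le\frac{38\pi^2}{4900}\tau^2<\frac{\tau^2}{12}. \tag{14}$$

Suppose that $\limsup_k\|a_k\|^{1/k}\le1$ for every $a_0$. Then $\mathcal A(z)=\sum_ka_kz^{-k}$ converges for $|z|>1$, and
$$\Big(zI-A+\frac{P(z)}{\Delta(z)}Acc^\top\Big)\mathcal A(z)=za_0 .$$
Since $a_0$ is arbitrary, the matrix on the left is nonsingular for $|z|>1$. By (6), its determinant is $\chi/\Delta$, where
$$\chi(z)=(z-1)^5(g_Hz-d_0g_0)+P(z)(z-\gamma)^4 .$$
This polynomial is monic of degree six, has no root with $|z|>1$, and satisfies $\chi(1)=\Delta(1)(1-\gamma)^4\ne0$. Lemma 6 contradicts (14).

*Part (ii).* The output of ADMM is $\hat\xi_k=(M\otimes I)\xi_k+\varphi_k$. Here $M$ is the cold-start map, and $\varphi_k$ is determined by the initial duals. By Lemma 5,
$$Mf=\eta_1f,\qquad|\eta_1|\le5\pi^2/256<\tfrac15 .$$
Thus $|\eta_1-1|>4|\eta_1|\ge r_4|\eta_1|$. By Lemma 2, or directly if $\eta_1=0$, the matrix $F=I\otimes A-M\otimes Acc^\top$ has an eigenvalue $z$ with $|z|\ge1$.

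Let $y^*F=zy^*$ with $y\ne0$, and choose a real $\bar e_0$ with $y^*\bar e_0\ne0$. For $O_k=\pm I$, equation (9) reads
$$\bar e_{k+1}=F\bar e_k\mp(I\otimes A)\varphi_k ,$$
where $\bar e_k$ and $\varphi_k$ do not depend on $O_k$. One of the two signs gives $|y^*\bar e_{k+1}|\ge|z|\,|y^*\bar e_k|$. Choosing that sign at every sample keeps $\|e_k\|$ bounded away from zero. ∎

**Remark 3** (On the small-gain condition). Under the hypotheses of Theorem 3(i), no choice of $\varepsilon$, $\rho$ and $\alpha$ can satisfy a sufficient condition for UGES. Decreasing $\varepsilon$ only increases the effective penalty, so the ADMM contraction factor in the condition of [1] itself depends on $\varepsilon$.

**Remark 4** (A linear upper bound). On the anchored ring, $\|L\|\le5$ and $(L^{-1})_{ii}=1+i(N-i)/N$ for $0\le i<N$. For $N\ge4$ this gives $\operatorname{tr}L^{-1}\le N^2/2$, so we may take $\kappa=5N^2/2$. By (8), $2N$ Chebyshev rounds give UGES for every $\gamma\ge\frac12$ and every frame sequence.

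## VI. Conclusions

This paper quantified the communication needed when the correction of a Kalman-like observer is delegated to an iterative solver. The explicit threshold (3) is sufficient with a Chebyshev correction and exact for Krylov solvers with finitely many stored vectors. For local solvers with size-independent overshoot, it is asymptotically sharp on integrator chains in time-varying frames. The ADMM-based observer needs a number of iterations linear in the network size on a time-invariant ring of normalized fourth-order integrators, however ADMM is tuned.

The lower bounds do not cover solvers that propagate their internal state through $A_k$. Theorem 2 also excludes solvers whose current-sample map is nonlinear or changes over time. The exact threshold for local solvers at fixed $d$ and $\gamma$ remains open, as does a matching upper bound for ADMM itself.

## Appendix: Proof of Lemma 6

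Let $z_j$ be the roots of $\chi$, and define
$$p(s)=(1-s)^6\chi\Big(\frac{1+s}{1-s}\Big)=\prod_{j=1}^6\big((1-z_j)+(1+z_j)s\big)=\sum_{i=0}^6p_is^i .$$
Then $p(1)=64$ and $p_0=\chi(1)\ne0$.

If all $|z_j|<1$, then $p$ is Hurwitz with positive coefficients. The Hurwitz matrix of such a polynomial has nonnegative minors [15]. In particular, $p_ip_{i+3}\le p_{i+1}p_{i+2}$, so the ratios $p_{i+2}/p_i$ are nonincreasing. With $q_i=p_i\tau^i$, it follows that
$$q_i\ge0,\qquad q_iq_{j+2}\le q_{i+2}q_j\quad(0\le i\le j\le4). \tag{15}$$
By continuity, (15) also holds when the roots lie in the closed disc.

Let $n(s)=(1-s)^2P\big(\frac{1+s}{1-s}\big)$, so that $\|n\|_1\le4\|P\|_1$. The divisibility hypothesis gives
$$p(s)=n(s)(1+\gamma)^4(\tau+s)^4+O(s^5). \tag{16}$$
Thus $q_0,\dots,q_4$ are the first coefficients of $(a_0+a_1s+a_2s^2)(1+s)^4$ for some real $a_0,a_1,a_2$. In particular,
$$q_0=a_0,\quad q_1=4a_0+a_1,\quad q_2=6a_0+4a_1+a_2,\quad q_4=a_0+4a_1+6a_2 .$$
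Eliminating the $a_i$ yields
$$q_4=6q_2-20q_1+45q_0\le6q_2+45q_0 .$$
Multiplying by $q_4$ and using $q_0q_4\le q_2^2$ gives $q_4^2\le6q_2q_4+45q_2^2$. Hence $q_4\le11q_2$.

If $q_2>0$, then (15) with $i=2$ gives $q_5\le11q_3$ and $q_6\le11q_4$. If $q_2=0$, then (15) with $i=0$ gives $q_5=q_6=0$. In either case,
$$p_5+p_6\le11\tau^{-2}(p_3+p_4).$$
Since $(1+\gamma)(1+\tau)=2$, equation (16) gives $\sum_{i\le4}p_i\le16\|n\|_1\le64\|P\|_1$. Therefore
$$64=p(1)\le12\tau^{-2}\sum_{i\le4}p_i\le12\tau^{-2}\cdot64\|P\|_1,$$
which proves the lemma. ∎

## References

[1] N. De Carli, N. Bastianello, and D. V. Dimarogonas, "ADMM-based distributed Kalman-like observer with applications to cooperative localization," arXiv:2604.21608, 2026.

[2] N. De Carli and D. V. Dimarogonas, "A distributed Kalman-like observer with dynamic inversion-based correction for multi-agent estimation," *IEEE Control Syst. Lett.*, 2025.

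[3] A. Ţiclea and G. Besançon, "Exponential forgetting factor observer in discrete time," *Syst. Control Lett.*, vol. 62, 2013.

[4] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "A partition-based implementation of the relaxed ADMM for distributed convex optimization over lossy networks," in *Proc. IEEE CDC*, 2018.

[5] L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson, "A distributed observer for a discrete-time linear system," in *Proc. IEEE CDC*, 2019.

[6] R. Zhao, G. Yang, J. Fleming, and B. Chen, "Distributed state estimation for discrete-time LTI systems: the design trilemma and a novel framework," arXiv:2603.20144, 2026.

[7] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[8] J. M. Bardsley, A. Parker, A. Solonen, and M. Howard, "Krylov space approximate Kalman filtering," *Numer. Linear Algebra Appl.*, vol. 20, 2013.

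[9] Y. Ji et al., "Repairability of inexact solvers in recursive state estimation with machine learning," arXiv:2609.28425, 2026.

[10] A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, vol. 33, 1979.

[11] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[12] S. K. Yadlapalli, S. Darbha, and K. R. Rajagopal, "Information flow and its relation to stability of the motion of vehicles in a rigid formation," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[13] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, 2023.

[14] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[15] B. A. Asner, Jr., "On the total nonnegativity of the Hurwitz matrix," *SIAM J. Appl. Math.*, vol. 18, 1970.
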